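# Limits of Coefficient Inference in Bayesian Spatial Domain Partitioning with Covariate-Free Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian spatially clustered regression estimates a domain partition together with one coefficient vector per cluster. For their spanning tree model, Huang and Sang (2025) obtained the same contraction rate for the coefficients as for the partition. We ask whether a better prior can separate the two. We study two regions of $[0,1]^q$ divided by the graph of an $\alpha$-Hölder function, with Gaussian noise and a binary covariate whose prevalence may differ between the regions.

Consider all priors that do not depend on the covariates. For $\alpha<q-1$, the best worst-case rate at which their posteriors concentrate on two clusters with the true coefficients is $n^{-\alpha/(\alpha+q-1)}$, although trimmed least squares is root-$n$ efficient. Some such prior satisfies a uniform oracle Bernstein–von Mises theorem if and only if $\alpha>q-1$. Planar Lipschitz boundaries, which meet the assumptions of Huang and Sang, lie at this threshold and on its failing side.

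The lower bounds extend to Zellner's g-prior combined with any covariate-free partition prior, provided the fitted partition is roughly correct. If the partition is accurate and the noise variance is not understated, a slope is biased in a known direction and can take the wrong sign. We also show that the coefficient rate of Huang and Sang is sharp for their own model, up to an arbitrarily small power of $\log n$, for a straight boundary and i.i.d. covariates.

## 1 Introduction

Spatially clustered regression allows the relationship between a response and its covariates to change across unknown boundaries. Bayesian versions place a prior on the partition, using decision trees (Denison et al., 1998), tessellations (Knorr-Held and Raßer, 2000) or spanning trees (Luo et al., 2021). Scientific conclusions are usually read from the coefficients. For instance, Huang and Sang (2025) identify a water mass by the sign of a temperature–salinity slope.

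Their model, Spat-RPM, cuts a random spanning tree of a $K\times K$ grid of blocks. For a fixed truth, they prove that the partition and the coefficients both contract at rate $K^{-1}\log^{\alpha_0}n$, where $\alpha_0>0$ is arbitrarily small and $K^2\log n=o(n)$. They interpret the common rate as a sign that partition error dominates coefficient error. Huang, Peng and Sang (2026) have since improved the partition rate with a two-level prior. Both results are upper bounds. They leave open whether further work on the prior could make coefficient inference as good as it is with a known partition.

There is reason to hope so. Deleting observations near an estimated boundary gives root-$n$ estimators (Li and Ghosal, 2017, Remark 3.2; Lee and Wang, 2023). For an image model without covariates, Li and Ghosal suggest that the untrimmed posterior might also attain this rate. For a hyperplane boundary, Ohnishi and Li (2026) prove a Bernstein–von Mises theorem for the coefficients under a smoothed likelihood.

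We determine when this hope is justified in a two-region model whose covariate distribution may change at the boundary. If $\alpha\le q-1$, no covariate-free prior reproduces the known-partition posterior uniformly over the model. If $\alpha<q-1$, the loss is a power of $n$, which we identify exactly. For example, Lipschitz surfaces in three dimensions force the rate $n^{-1/3}$. For planar boundaries with a large Lipschitz constant $L$, the unavoidable error is at least of order $\sqrt L$ oracle standard errors.

The mechanism is that misclassified observations differ from their assigned cluster in both response and covariate, so they create an association. Related biases are familiar in classification likelihood (Bryant and Williamson, 1978) and in regularized regression (Castillo, 2012; Hahn et al., 2018). The closest impossibility results are those of Robins and Ritov (1997) and Ritov et al. (2014), where Bayesian procedures fail by ignoring information about the design. Our bound gives the exact rate over all covariate-free priors, with arbitrary dependence between partition and coefficients. The efficient competitor needs no information about the covariate distribution.

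Section 2 describes the priors and Section 3 states the results. The Supplementary Material contains the proofs.

## 2 Methodology

### 2.1 Partition regression

The data are $\mathfrak D=\{s_i,x_i,y_i\}_{i=1}^n$, with locations in $\mathcal D=[0,1]^q$, $q\ge2$. A parameter consists of a partition of $\mathcal D$ into any number $k$ of clusters, and a coefficient vector $\theta_j$ for each cluster. The working likelihood treats the responses as independent, with $y_i\sim N(x_i^T\theta_j,\sigma^2)$ when $s_i$ lies in cluster $j$. The working variance $\sigma^2>0$ is fixed and need not be the true one.

### 2.2 Two classes of priors

A prior is **covariate-free** if it depends on neither the covariates nor the responses. It may be any joint distribution of the partition and the coefficients. It may depend on $n$, on the locations, and on the smoothness class of the truth.

A prior is of **g-type** if the partition has an arbitrary covariate-free prior and, given the partition, independently,
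$$
\theta_j\sim N\{0,\ \gamma n\sigma^2(X_j^TX_j)^\dagger\}.
$$
Here $X_j$ is the design matrix of cluster $j$, $\dagger$ is the pseudoinverse, and $\gamma>0$ is fixed. Spat-RPM is of g-type for every grid size $K$, every Poisson parameter $\lambda$, and every hyperprior on $(K,\lambda)$.

## 3 Main result

### 3.1 Linear regression setting

Let $\alpha,L>0$ and $\underline\alpha=\lceil\alpha\rceil-1$. Let $\mathcal H(\alpha,L)$ be the set of functions $f:[0,1]^{q-1}\to[1/4,3/4]$ whose partial derivatives of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant $L$. The true label of $s=(u,t)$ is $z(s)=+1$ if $t>f(u)$, and $z(s)=-1$ otherwise. Write $z_i=z(s_i)$.

**Assumption 1.** The locations are i.i.d. uniform on $\mathcal D$. The covariates are $x_i=(1,w_i)^T$ with $w_i=z_i\zeta_i$, where the $\zeta_i\in\{-1,1\}$ are i.i.d. with mean $m$. The responses are
$$
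y_i=a_{z_i,0}+b_{z_i,0}\,w_i+\xi_i,
$$
where the $\xi_i$ are i.i.d. $N(0,1)$. The sequences $(s_i)$, $(\zeta_i)$ and $(\xi_i)$ are independent.

For $m=0$ the covariates are i.i.d. and independent of location. For $m=1/2$, the value $w_i=1$ has prevalence $3/4$ in one region and $1/4$ in the other.

Write $\theta=(a_+,b_+,a_-,b_-)$ and $\theta^{(b)}=(1,b,-1,b)$, and let $\|\cdot\|$ be the maximum norm. The class of truths is
$$
\mathcal P(\alpha,L)=\bigl\{(f,m,\theta_0):\ f\in\mathcal H(\alpha,L),\ |m|\le\tfrac12,\ \|\theta_0-\theta^{(0)}\|\le\tfrac1{10}\bigr\}.
$$

**Remark 1.** For $q=2$ and $\alpha=1$, these truths satisfy Assumptions 1–4 of Huang and Sang (2025), with constants depending on $L$. The eigenvalues of $\mathbb E(x_ix_i^T\mid s_i)$ are $1\pm m$. Each region has area at least $1/4$ and is bounded by a curve of length at most $4+L$. For their path condition, move both endpoints vertically to height $1/8$ (or $7/8$ in the upper region) and join them horizontally. A disc of radius at most $1/8$ that fits in the region at both endpoints fits along this whole path.

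### 3.2 Notations

When $k=2$, name the clusters $+$ and $-$ so that $a_+\ge a_-$. Let $v_i\in\{-1,1\}$ be the fitted label of $s_i$, and let
$$
M=M(v)=\{i:v_i\ne z_i\}
$$
be the set of misclassified observations. Let $X_v$ be the $n\times4$ matrix with $(X_v\theta)_i=a_{v_i}+b_{v_i}w_i$, and let $\hat\theta_v$ be the corresponding least squares estimator. The *oracle posterior* is
$$
\Phi=N\{\hat\theta_z,(X_z^TX_z)^{-1}\}.
$$
With probability tending to one, it is well defined and its standard deviations are at most $\sqrt{20/n}$, whatever the value of $L$.

Let $\mathcal K$ denote the event $\{k=2\}$ for a covariate-free prior, and the event $\{k=2,\ |M|\le n/40\}$ for a g-type prior. Put
$$
\rho_n=L^{\frac{q-1}{\alpha+q-1}}\,n^{-\frac{\alpha}{\alpha+q-1}},\qquad \eta_n=C\exp(-cn\rho_n^2)+Cn^{-2}.
$$
The sequence $\rho_n$ is the classical minimax rate for estimating the regions (Korostelev and Tsybakov, 1993). If $\alpha<q-1$, then $\sum_n\eta_n<\infty$. If $\alpha=q-1$, then $n\rho_n^2=L$.

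Unless stated otherwise, positive constants $c,C$ depend only on $(\alpha,q,\sigma^2,\gamma)$ and may differ between occurrences. The threshold in "for large $n$" may also depend on $L$, but never on the prior. Assumption 1 is in force throughout.

### 3.3 Main theorems

We first show that the coefficient bound of Huang and Sang is nearly exact for their own model.

**Proposition 1.** *Let $q=2$, $f(u)=1/4+u/2$, $|m|\le1/2$ and $\theta_0=\theta^{(0)}$. Suppose $K^2\log n=o(n)$. For every sequence of g-type priors whose clusters are unions of blocks of the $K\times K$ grid,*
$$
\mathbb E\,\Pi\{k=2,\ \|\theta-\theta_0\|\le (240K)^{-1}\mid\mathfrak D\}\to0 .
$$

Thus their logarithmic loss against $n^{-1/2}$ is real under every tuning that they allow. This loss comes from the coarse grid. The next theorem describes the loss that remains when the prior can be redesigned freely.

**Theorem 1.** *For large $n$ and every covariate-free prior, there is a truth in $\mathcal P(\alpha,L)$ under which*
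$$
\mathbb E\,\Pi(\mathcal K,\ \|\theta-\theta_0\|\le c\rho_n\mid\mathfrak D)\le\tfrac12+\eta_n. \tag{1}
$$
*The bound holds with $\eta_n$ in place of $\frac12+\eta_n$ for every g-type prior, and for every covariate-free prior that is invariant under changing the signs of all slopes.*

The proof uses only two values of $\theta_0$, so (1) holds even for a prior that knows these two candidates. It also restricts credible sets. Consider a set of coefficient values that carries posterior mass $0.95$ on $\mathcal K$. Under the truth in (1), the probability that it both covers $\theta_0$ and has diameter at most $c\rho_n$ is at most $(1/2+\eta_n)/0.95$.

Next we show that the error affects the slopes, and we find its direction.

**Theorem 2.** *Let $\alpha\le q-1$ and $\sigma^2\ge1$. For $|b|\le1/10$, define*
$$
F_n(b)=\Bigl\{k=2,\ \ \frac{|M|}{n}\le\frac{\sqrt{\rho_n}}{\log n},\ \ \max(b_+,b_-)\le b+c\rho_n\Bigr\}.
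$$

*(a) For large $n$ and every g-type prior, there is $f\in\mathcal H(\alpha,L)$ such that $\mathbb E\,\Pi\{F_n(b)\mid\mathfrak D\}\le\eta_n$ under $(f,1/2,\theta^{(b)})$.*

*(b) Suppose $\alpha<q-1$ is not an integer. There is a probability measure $\nu$ on $\mathcal H(\alpha,L)$ with the following property. For every sequence of g-type priors and $\nu$-almost every $f$, we have $\mathbb E\,\Pi\{F_n(0)\mid\mathfrak D\}\to0$ under the fixed truth $(f,1/2,\theta^{(0)})$.*

In part (b), the covariate has no effect in either region. Yet a posterior that recovers the partition even at rate $\sqrt{\rho_n}/\log n$ reports a positive slope that is polynomially many standard errors from zero.

**Remark 2.** Take $q=2$, $\alpha=1$ and $b=-c\rho_n/2$, and tune Spat-RPM as in Corollary 2 of Huang and Sang (2025). By their Theorems 1 and 2, the first two conditions in $F_n(b)$ hold with posterior probability tending to one. Along the boundaries of part (a), the expected posterior probability that both slopes are negative is therefore at most $Ce^{-cL}+o(1)$. Both true slopes are negative, by order $\sqrt L$ oracle standard errors.

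Say that a sequence of priors has the **oracle property** if
$$
\sup_{\mathcal P(\alpha,L)}\mathbb E\,\sup_{B}\bigl|\Pi(\mathcal K,\ \theta\in B\mid\mathfrak D)-\Phi(B)\bigr|\to0,
$$
where $B$ ranges over the Borel subsets of $\mathbb R^4$. This is a uniform Bernstein–von Mises theorem.

**Theorem 3.** *Let $\sigma^2=1$ and fix any $L>0$.*

*(a) There is a sequence of covariate-free priors supported on $k=2$ such that, for every $T_n\to\infty$,*
$$
\sup_{\mathcal P(\alpha,L)}\mathbb E\,\Pi\{\|\theta-\theta_0\|>T_n\max(\rho_n,n^{-1/2})\mid\mathfrak D\}\to0 .
$$
*If $\alpha>q-1$, this sequence has the oracle property.*

*(b) If $\alpha\le q-1$, no sequence of covariate-free or g-type priors has the oracle property.*

By Theorems 1 and 3, the best uniform rate among covariate-free priors is exactly $\rho_n$ when $\alpha<q-1$. For planar Lipschitz boundaries, a better prior can remove all logarithms from the rate, but no prior in either class attains the oracle property.

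The data themselves permit oracle inference at every smoothness. The following uniform version of the known trimming argument makes this precise.

**Proposition 2.** *There are estimators $(\tilde\theta,\tilde V)$, not depending on $(\alpha,L,m)$, such that for all $\alpha,L>0$,*
$$
\sup_{\mathcal P(\alpha,L)}\mathbb E\,\|N(\tilde\theta,\tilde V)-\Phi\|_{\rm TV}\to0 .
$$

**Remark 3.** Theorems 1, 2 and 3(b) use truths with $m\neq0$. They make no claim about partition priors that use the covariates, or about the image model of Li and Ghosal. The unfavorable truth may depend on $n$, except in Proposition 1 and Theorem 2(b).

---

# Supplementary Material

Section S.1 states three lemmas. Sections S.2–S.4 deduce the theorems, Section S.5 proves the lemmas, and Section S.6 proves the propositions.

## S.1 Proof framework

### S.1.1 Unavoidable misclassification

We use the standard bump construction of minimax theory. Fix a nonzero smooth $\psi:\mathbb R^{q-1}\to[0,1]$ supported in $(0,1)^{q-1}$. With i.i.d. Bernoulli$(1/2)$ variables $\omega_{j\iota}$, put
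$$
f_j(u)=\kappa L2^{-j\alpha}\sum_{\iota\in\{0,\dots,2^j-1\}^{q-1}}\omega_{j\iota}\,\psi(2^ju-\iota).
$$
Define $j_n$ by $2^{j_n}\le(Ln)^{1/(\alpha+q-1)}<2^{j_n+1}$. Let $\nu_n$ be the law of $1/2+f_{j_n}$. For noninteger $\alpha$, let $\nu$ be the law of $1/2+\sum_{j\ge j_0}f_j$.

The increments of the derivatives of $f_j$ of order $\underline\alpha$ are at most
$$
C\kappa L2^{-j(\alpha-\underline\alpha)}\min(1,2^j\|u-u'\|).
$$
This is at most $C\kappa L\|u-u'\|^{\alpha-\underline\alpha}$, and so is its sum over $j$ when $\alpha$ is not an integer. Hence both laws are carried by $\mathcal H(\alpha,L)$ when $\kappa=\kappa(\alpha,q)$ is small and $n$ and $j_0$ are large.

**Lemma S.1.** *Let the truth be $(f,1/2,\theta^{(b)})$, with $f\sim\nu_n$ or $f\sim\nu$. There are a constant $c_1\in(0,1]$ and an index set $A$, determined by $f$ and the locations, such that $|A|\le n\rho_n$ and the following holds for large $n$. Every possibly randomized labeling $v$ computed from $\mathfrak D$ satisfies*
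$$
\mathbb P\{|M(v)\cap A|<c_1n\rho_n\}\le n^{-2}.
$$

We apply this to the labels of a posterior draw, defined arbitrarily when $k\neq2$.

### S.1.2 Which observations a posterior misclassifies

The set $M$ depends on the data, so its contribution to the bias could in principle cancel. The next lemma rules this out.

Fix the locations and a truth $(f,1/2,\theta^{(b)})$. Let $Q$ be a nonzero finite measure on pairs $\vartheta=(v,\theta)$ with $\|\theta-\theta^{(b)}\|\le\delta\le1$. It may depend on $f$ and the locations, but not on $(\zeta,\xi)$. Generate the data, and then draw $\vartheta$ from the posterior $Q(\cdot\mid\mathfrak D)$.

**Lemma S.2.** *With joint probability at least $1-Cn^{-2}$,*
$$
\sum_{i\in M}(\zeta_i-\tfrac12)\ge-C\delta|M|\sqrt{\log n}-2\sqrt{|M|\log n}, \tag{S.1}
$$
$$
\Bigl|\sum_{i\in M}\zeta_i\xi_i\Bigr|\le8\sigma^{-2}|M|+2\sqrt{|M|\log n}. \tag{S.2}
$$
*If $Q$ is carried by $\{|M\cap A|\ge c_1n\rho_n\}$, then with probability at least $1-Cn^{-2}$ also*
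$$
\sum_{i\in M}(z_i\xi_i+2\sigma^{-2})\ge\sigma^{-2}\bigl(\tfrac12c_1^2n\rho_n-4\delta|M|\bigr)-2\sqrt{|M|\log n}. \tag{S.3}
$$

We transfer these bounds to $\Pi$ as follows. Let $\mathcal E$ be the event that each of the four values of $(z_i,w_i)$ occurs at least $n/20$ times. Each value has probability at least $1/16$, so $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

The eigenvalues of $X_v^TX_v$ are twice the four counts of $(v_i,w_i)$. On $\mathcal E$, they lie in $[n/20,2n]$ whenever $|M|\le n/40$. The g-prior density is then between $1/C$ and $C$ on $\{\|\theta\|\le2\}$.

Let $G\subseteq\mathcal K\cap\{\|\theta\|\le2\}$ be determined by $f$ and the locations. For a covariate-free prior, let $Q_G$ be its restriction to $G$. For a g-type prior, let $Q_G$ be the restriction to $G$ of the partition prior times Lebesgue measure. Conditioning on $G$ shows that, on $\mathcal E$ and for every event $E$,
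$$
\Pi(G\cap E\mid\mathfrak D)\le C\,Q_G(E\mid\mathfrak D). \tag{S.4}
$$
If $Q_G=0$, the left side vanishes and no bound is needed.

### S.1.3 Recoding the covariate

Let $\bar{\mathfrak D}$ be the data with every $w_i$ replaced by $-w_i$. If $\mathfrak D$ follows $(f,1/2,\theta^{(b)})$, then $\bar{\mathfrak D}$ follows $(f,-1/2,\theta^{(-b)})$. At a two-cluster parameter, the log-likelihood of $\bar{\mathfrak D}$ minus that of $\mathfrak D$ is
$$
\Lambda(v,\theta)=-\frac2{\sigma^2}\sum_{i=1}^nb_{v_i}w_i(y_i-a_{v_i}).
$$
Put $\epsilon=(72\sigma^{-2}+16)^{-1}$. For $0<\beta\le\rho_n$, define
$$
G_\beta=\mathcal K\cap\{\|\theta-\theta^{(-\beta)}\|\le\epsilon\beta\}.
$$

**Lemma S.3.** *Let the truth be $(f,1/2,\theta^{(b)})$, with $|b|\le\beta$ and $f\sim\nu_n$. For large $n$ and any prior of either class,*
$$
\mathbb E\,\Pi\Bigl\{G_\beta,\ \Lambda(v,\theta)-\Lambda(z,\theta)<\frac{c_1\beta n\rho_n}{2\sigma^2}\Bigm|\mathfrak D\Bigr\}\le Cn^{-2}. \tag{S.5}
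$$
*Moreover, on $G_\beta$,*
$$
|\Lambda(z,\theta)|\le8\sigma^{-2}\beta(\|X_z^T\xi\|+n\beta). \tag{S.6}
$$

Let $Z$ and $\bar Z$ be the marginal likelihoods of $\mathfrak D$ and $\bar{\mathfrak D}$. On $\mathcal E$, Bayes' formula gives, uniformly on $G_\beta$,
$$
\bar Z\,\Pi(d\vartheta\mid\bar{\mathfrak D})=Z\,e^{\Lambda(\vartheta)+o(1)}\,\Pi(d\vartheta\mid\mathfrak D). \tag{S.7}
$$
For a covariate-free prior, the $o(1)$ term is zero. For a g-type prior it is $O(\beta)$, because recoding preserves the determinants and changes $\|X_v\theta\|_2^2$ by $O(n\beta)$.

For a g-type prior we also have $Z=\bar Z$, because recoding preserves the column space of every cluster's design matrix. For a covariate-free prior, call its image under changing the signs of all slopes the *reflected prior*. Reflection interchanges $Z$ and $\bar Z$.

## S.2 Proof of Theorem 1

Take $\beta=c_1\rho_n/64$, $b=-\beta$ and $f\sim\nu_n$. Except with probability $8e^{-n\beta^2/2}$, we have $\|X_z^T\xi\|\le n\beta$. Put $\tau=16n\beta^2/\sigma^2$. The threshold in (S.5) equals $2\tau$, and the bound in (S.6) is then at most $\tau$. Hence
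$$
\mathbb E\,\Pi(G_\beta,\ \Lambda<\tau\mid\mathfrak D)\le\eta_n .
$$
On $\mathcal E$, (S.7) gives $\Pi(G_\beta,\ \Lambda\ge\tau\mid\mathfrak D)\le2e^{-\tau}\bar Z/Z$. After adjusting the constants in $\eta_n$,
$$
\mathbb E\bigl[\Pi(G_\beta\mid\mathfrak D)\,\mathbb I(\bar Z\le Z)\bigr]\le\eta_n. \tag{S.8}
$$
For g-type priors and reflection-invariant priors, $Z=\bar Z$. The stronger bound then holds on average over $f$, and hence for some $f$.

For a general covariate-free prior, put $\bar G_\beta=\{k=2,\ \|\theta-\theta^{(\beta)}\|\le\epsilon\beta\}$. Applying (S.8) to the reflected prior gives
$$
\mathbb E\bigl[\Pi(\bar G_\beta\mid\bar{\mathfrak D})\,\mathbb I(Z\le\bar Z)\bigr]\le\eta_n .
$$
At least one of the two indicators equals one, so
$$
\mathbb E\,\Pi(G_\beta\mid\mathfrak D)+\mathbb E\,\Pi(\bar G_\beta\mid\bar{\mathfrak D})\le1+2\eta_n .
$$
Thus, for some $f$, (1) holds under $(f,1/2,\theta^{(-\beta)})$ or under $(f,-1/2,\theta^{(\beta)})$, with radius $\epsilon\beta$. ∎

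## S.3 Proof of Theorem 2

We show that $\mathbb E\,\Pi\{F_n(b)\mid\mathfrak D\}\le\eta_n$ on average over $f\sim\nu_n$ or $f\sim\nu$. This gives (a). Since $\sum_n\eta_n<\infty$ for $\alpha<q-1$, Tonelli's theorem then gives (b).

Put $\varepsilon_n=\sqrt{\rho_n}/\log n$, $c_2=c_1^2/(2\sigma^2)$ and $c_3=c_2/12$. Except with probability $\eta_n$, the event $\mathcal E$ holds and
$$
\max_i|\xi_i|\le3\sqrt{\log n},\qquad\|X_z^T\xi\|\le c_3n\rho_n,\qquad\max_{l=\pm1}\Bigl|\sum_{z_i=l}(w_i-l/2)\Bigr|\le c_3n\rho_n .
$$
We work on this event.

**Localization.** Let $|M|\le n\varepsilon_n$. Since $y-X_v\theta_0=\xi+2z\mathbb I_M$,
$$
\|X_v^T(y-X_v\theta_0)-X_z^T\xi\|\le C|M|\sqrt{\log n}.
$$
It follows that $\|\hat\theta_v-\theta_0\|\le C\varepsilon_n\sqrt{\log n}$.

Given the partition, the coefficients have a Gaussian posterior with mean $\hat\theta_v+O(1/n)$ and covariance $O(1/n)$. So we may assume
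$$
\|\theta-\hat\theta_v\|\le c_3\rho_n, \tag{S.9}
$$
at a cost of $\eta_n$ in posterior probability. Then $\|\theta-\theta_0\|\le\delta:=C\varepsilon_n\sqrt{\log n}$.

By Lemma S.1, we may further restrict to
$$
G=\{k=2,\ |M|\le n\varepsilon_n,\ |M\cap A|\ge c_1n\rho_n,\ \|\theta-\theta_0\|\le\delta\}.
$$
By (S.4) and Lemma S.2, the bounds (S.1) and (S.3) hold on $G$, except for expected posterior mass $Cn^{-2}$. Their error terms are $o(n\rho_n)$. Indeed, $\delta|M|\sqrt{\log n}\le Cn\rho_n/\log n$, while $\sqrt{|M|\log n}=o(\sqrt n)$ and $\alpha\le q-1$.

**A score with a definite sign.** Put $h_i=w_i-v_i/2$ and $S=\langle h,y-X_v\theta_0\rangle$. Expanding the terms with $i\in M$ gives
$$
S=\sum_{i=1}^n(w_i-z_i/2)\xi_i+\sum_{i\in M}(z_i\xi_i+2)+2\sum_{i\in M}(\zeta_i-\tfrac12).
$$
The first sum is at least $-3\|X_z^T\xi\|\ge-3c_3n\rho_n$. Since $\sigma^2\ge1$, (S.3) bounds the second sum below by $\{c_2-o(1)\}n\rho_n$. By (S.1), the third term is at least $-o(n\rho_n)$. Therefore $S\ge\{3c_2/4-o(1)\}n\rho_n$.

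**The normal equations.** The vector $h$ lies in the column space of $X_v$, so
$$
S=\sum_{l=\pm1}\Bigl\{(\hat a_l-l)\sum_{v_i=l}h_i+(\hat b_l-b)\sum_{v_i=l}h_iw_i\Bigr\}.
$$
Here $|\sum_{v_i=l}h_i|\le c_3n\rho_n+2|M|=O(n\varepsilon_n)$. The intercept terms are thus $O(n\varepsilon_n\delta)=o(n\rho_n)$. Also $h_iw_i\in[1/2,3/2]$. Hence
$$
\max_l(\hat b_l-b)\ge\{c_2/2-o(1)\}\rho_n .
$$
With (S.9), this gives $\max_lb_l>b+c_2\rho_n/3$ for large $n$. The claim follows with $c=c_2/3$ in the definition of $F_n(b)$. ∎

## S.4 Proof of Theorem 3

In this section, constants may depend on $L$.

**Part (a).** Put $R=n\rho_n$. The $e$-covering number of $\mathcal H(\alpha,L)$ in the uniform norm has logarithm at most $Ce^{-(q-1)/\alpha}$ for $0<e<1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So there is a $\rho_n$-net $\mathcal N$ with $\log|\mathcal N|\le CR$. Take independent uniform priors on $\mathcal N$ and on $\Theta=\{\|\theta-\theta^{(0)}\|\le1/5\}$.

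Let $D(v,\theta)$ be the log-likelihood at $(z,\theta)$ minus that at $(v,\theta)$. Then
$$
D(v,\theta)=\sum_{i\in M}\bigl\{\tfrac12(d_i^2-d_i'^2)+\xi_i(d_i-d_i')\bigr\},
$$
where $d=X_z\theta_0-X_v\theta$ and $d'=X_z(\theta_0-\theta)$. For $i\in M$ and $\theta\in\Theta$, we have $1.4\le|d_i|\le2.6$ and $|d_i'|\le0.6$. On $M$, both quantities depend on $i$ only through $(z_i,w_i)$.

Two facts hold with probability tending to one, uniformly over the truth.

- Some element of $\mathcal N$ has $|M|\le2R$, by a binomial tail bound.
- For every element of $\mathcal N$ and each value of $(z_i,w_i)$, the sum of $\xi_i$ over the corresponding part of $M$ has absolute value at most $C\sqrt{|M|R}$. This follows from a Gaussian tail bound and a union bound.

Consequently, throughout $\mathcal N\times\Theta$,
$$
|M|/2-CR\le D\le C(|M|+R),\qquad\|\nabla_\theta D\|\le C(|M|+R).
$$
For a large constant $C'$, the posterior mass of $\{|M|>C'R\}$ is at most $|\mathcal N|\exp(-C'R/2+CR)$, which tends to zero.

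For any remaining $v$, the conditional posterior of $\theta$ is proportional to $\exp\{-D(v,\theta)\}\mathbb I_\Theta\,\Phi(d\theta)$. Change variables to $h=\sqrt n(\theta-\hat\theta_z)$. With probability tending to one, $\Phi$ becomes a centered Gaussian law with covariance eigenvalues bounded above and below, and $\Theta$ contains a centered ball of radius $c\sqrt n$. The function $D$ has Lipschitz constant at most $\kappa_n=C\sqrt n\rho_n$ in $h$.

Bounding the normalizing integral below on the unit ball, the conditional posterior mass of $\{\|h\|>t\}$ is at most
$$
C\exp(\kappa_n)\int_{\|h\|>t}\exp(-c\|h\|^2+\kappa_n\|h\|)\,dh .
$$
This tends to zero when $t/(1+\kappa_n)\to\infty$. Since $\hat\theta_z-\theta_0=O_P(n^{-1/2})$, the rate follows.

If $\alpha>q-1$, then $\kappa_n\to0$. Dominated convergence shows that the conditional posteriors approach $\Phi$ in total variation, uniformly in the remaining $v$. This is the oracle property.

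**Part (b).** Suppose the oracle property holds. Take $b=0$, $f\sim\nu_n$ and $\beta=\min(\rho_n,n^{-1/2})$. Since $\alpha\le q-1$, $\beta$ has order $n^{-1/2}$, and $\tau=c_1\beta n\rho_n/2$ is bounded away from zero.

Let $\bar\Phi$ be the oracle posterior for $\bar{\mathfrak D}$. The two oracle likelihoods have the same integral over $\theta$, so $d\bar\Phi/d\Phi=e^{\Lambda(z,\theta)}$.

Let $B$ be the box $\{\|\theta-\theta^{(-\beta)}\|\le\epsilon\beta\}$. By (S.6), $\sup_B|\Lambda(z,\theta)|=O_P(1)$. The box has side of order $n^{-1/2}$ and lies within $O_P(n^{-1/2})$ of the center of $\bar\Phi$, so $1/\bar\Phi(B)=O_P(1)$.

Use (S.7), then (S.5), then the oracle property for $\mathfrak D$:
$$
\frac{\bar Z}{Z}\,\Pi(G_\beta\mid\bar{\mathfrak D})\ge e^\tau\Bigl\{\int_{G_\beta}e^{\Lambda(z,\theta)}\,\Pi(d\vartheta\mid\mathfrak D)-o_P(1)\Bigr\}=e^\tau\{\bar\Phi(B)-o_P(1)\}.
$$
The oracle property for $\bar{\mathfrak D}$ gives $\Pi(G_\beta\mid\bar{\mathfrak D})=\bar\Phi(B)+o_P(1)$. Hence $\mathbb P(\bar Z>Z)\to1$.

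For a g-type prior, this contradicts $Z=\bar Z$. For a covariate-free prior, the reflected prior also has the oracle property, because $\mathcal P(\alpha,L)$ is invariant under recoding. The same argument then gives $\mathbb P(Z>\bar Z)\to1$, again a contradiction. ∎

## S.5 Proofs of the lemmas

### S.5.1 Proof of Lemma S.1

Condition on $f^\circ=f-f_{j_n}$. Consider the disjoint sets
$$
\{(u,t):\ f^\circ(u)<t\le f^\circ(u)+\kappa L2^{-j_n\alpha}\psi(2^{j_n}u-\iota)\},
$$
which we call lenses. Their number $N=2^{j_n(q-1)}$ lies in $[cn\rho_n,n\rho_n]$, and their common volume lies in $[c/n,C/n]$. Their labels are independent fair signs. All other labels are determined by $f^\circ$.

Let $A$ index the observations that are alone in a lens. Here, and when $f\sim\nu$ elsewhere, conditioning on $f$ includes conditioning on its series coefficients. Clearly $|A|\le N$.

The number $N'$ of observations in lenses lies in $[cN,CN]$, except with probability $2e^{-cN}$. Given $N'$, they are allocated uniformly to the lenses, and
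$$
\mathbb E(|A|\mid N')=N'(1-1/N)^{N'-1}\ge cN .
$$
Moving one observation changes $|A|$ by at most two. The bounded differences inequality gives $|A|\ge cN$, except with probability $Ce^{-cN}$.

Now condition on the locations. The triples $(z_i,w_i,y_i)$, $i\in A$, are i.i.d. and independent of the other data. Put $e_i=y_i-bw_i=z_i+\xi_i$. Given $\mathfrak D$, the labels in $A$ are independent, and the odds of $z_i=1$ are
$$
\exp(2e_i)\,\frac{2+w_i}{2-w_i}.
$$
Each value of $z_i$ therefore has conditional probability at least $p_i=\{1+3\exp(2|e_i|)\}^{-1}$. The $p_i$ are i.i.d., with a positive mean that is an absolute constant. Given the locations,
$$
\mathbb E\exp(-|M\cap A|)\le\prod_{i\in A}\mathbb E(1-p_i/2)\le\exp(-c|A|).
$$
Markov's inequality finishes the proof, since $N$ grows as a power of $n$. ∎

### S.5.2 Proof of Lemma S.2

The residual vector at $\vartheta$ is $\xi+r(\vartheta)$, where
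$$
r_i(\vartheta)=z_i-a_{v_i}-(b_{v_i}-b)w_i,\qquad|r_i(\vartheta)-2z_i\mathbb I(i\in M)|\le2\delta. \tag{S.10}
$$
Let $p_\vartheta(\zeta,\xi)$ be the posterior density with respect to $Q$. We may assume $M\neq\emptyset$.

**Proof of (S.1).** Except with probability $Cn^{-2}$, we have $\max_i|\xi_i|\le3\sqrt{\log n}$. Fix such a $\xi$. Flipping $\zeta_i$ changes every log-likelihood by at most $2\delta(|\xi_i|+3)/\sigma^2$. It therefore changes $\log p_\vartheta$ by at most $C\delta\sqrt{\log n}$.

Given $(\vartheta,\xi)$, the law of $\zeta$ is its original product law reweighted by $p_\vartheta$. The conditional mean of $\zeta_i$ given all other coordinates is thus within $C\delta\sqrt{\log n}$ of $1/2$. By averaging, the same holds given any subset of the other coordinates. The Azuma–Hoeffding inequality along $M$ gives (S.1), except with probability $n^{-2}$.

**A shift identity.** Fix $\zeta$, $\vartheta$, and a vector $h$ with entries $\pm1$ on $M$ and zero elsewhere. Put $t=2\sqrt{\log n/|M|}$ and
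$$
W=\int\exp\bigl\{t\sigma^{-2}\langle h,r(\vartheta')-r(\vartheta)\rangle\bigr\}\,Q(d\vartheta'\mid\mathfrak D).
$$
The Gaussian likelihood gives $p_\vartheta(\zeta,\xi-th)=p_\vartheta(\zeta,\xi)/W$. Shifting $\xi$ therefore yields
$$
\mathbb E_\xi\bigl[e^{-t\langle h,\xi\rangle}p_\vartheta\bigr]=e^{t^2|M|/2}\,\mathbb E_\xi[p_\vartheta/W].
$$
Since $e^{-t^2|M|/2}=n^{-2}$, Markov's inequality gives, for any number $H$ not depending on $\xi$,
$$
\mathbb E_\xi\Bigl[p_\vartheta\,\mathbb I\bigl\{\langle h,\xi\rangle<H-2\sqrt{|M|\log n}\bigr\}\Bigr]\le n^{-2}\,\mathbb E_\xi\bigl[p_\vartheta\,e^{tH}/W\bigr]. \tag{S.11}
$$
This is an exponential form of the Gaussian integration by parts that relates energy to overlap in spin glasses (Talagrand, 2011).

**Proof of (S.2).** Take $h=\pm\zeta\mathbb I_M$ and $H=-8\sigma^{-2}|M|$. By (S.10), $|r_i|\le4$, so $W\ge e^{tH}$. Integrate (S.11) over $Q$ and $\zeta$.

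**Proof of (S.3).** Take $h=z\mathbb I_M$ and write $M'=M(v')$. By (S.10),
$$
\langle h,r(\vartheta')-r(\vartheta)\rangle\ge2|M\cap M'|-(2+4\delta)|M| .
$$
Put $R=n\rho_n$. Call two labelings in the support of $Q$ neighbors if $|M\cap M'|\ge c_1^2R/4$. Each labeling is its own neighbor. Let $P$ be the posterior law of the labeling, and let $N[v]$ be the set of neighbors of $v$. With
$$
H=\sigma^{-2}\{c_1^2R/2-(2+4\delta)|M|\},
$$
we have $W\ge e^{tH}P(N[v])$. Integrating (S.11) shows that (S.3) fails with probability at most
$$
n^{-2}\,\mathbb E\sum_v\frac{P(v)}{P(N[v])}.
$$

We bound the sum by the weighted Caro–Wei argument (see Alon and Spencer, 2016). Give each $v$ an independent exponential clock of rate $P(v)$. Select $v$ if its clock rings first in $N[v]$. The sum is the expected number of selected labelings, and no two distinct selected labelings are neighbors.

Suppose $J=\lceil2/c_1\rceil$ labelings were pairwise non-neighbors. Bonferroni's inequality, applied to their sets $M\cap A$, would give
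$$
R\ge|A|\ge Jc_1R-\binom J2\frac{c_1^2R}4=Jc_1R\Bigl\{1-\frac{(J-1)c_1}8\Bigr\}\ge\frac32R,
$$
which is impossible. The sum is therefore at most $2/c_1$. ∎

### S.5.3 Proof of Lemma S.3

For $i\in M$ we have $a_{z_i}-a_{v_i}=z_i(a_+-a_-)$, and likewise for the slopes. Thus
$$
\frac{\sigma^2}2\{\Lambda(v,\theta)-\Lambda(z,\theta)\}=\sum_{i\in M}\zeta_i\bigl\{(b_+-b_-)(y_i-a_{z_i})-b_{v_i}(a_+-a_-)\bigr\}. \tag{S.12}
$$
On $G_\beta$, for large $n$,
$$
|b_+-b_-|\le2\epsilon\beta,\qquad|y_i-a_{z_i}-\xi_i|\le2\beta,\qquad|b_{v_i}(a_+-a_-)+2\beta|\le3\epsilon\beta .
$$
The middle bound and $|b_\pm|\le2\beta$ give (S.6). The three bounds together show that (S.12) is at least
$$
\beta\Bigl\{2\sum_{i\in M}\zeta_i-2\epsilon\Bigl|\sum_{i\in M}\zeta_i\xi_i\Bigr|-4\epsilon|M|\Bigr\}.
$$

Apply Lemma S.1, and apply Lemma S.2 with $\delta=3\beta$ through (S.4). Note that $\beta\sqrt{\log n}\to0$ and $n\rho_n/\log n\to\infty$. Outside a subset of $G_\beta$ of expected posterior mass $Cn^{-2}$,
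$$
|M|\ge c_1n\rho_n,\qquad\sum_{i\in M}\zeta_i\ge|M|/4,\qquad\Bigl|\sum_{i\in M}\zeta_i\xi_i\Bigr|\le9\sigma^{-2}|M| .
$$
By the choice of $\epsilon$, (S.12) is then at least $\beta|M|/4$. This proves (S.5). ∎

## S.6 Proofs of the propositions

### S.6.1 Proof of Proposition 1

Call the intersection of a block with a true region a piece. Only $O(K)$ nonempty pieces are not whole blocks. In each column of blocks, some block contains at least half of the boundary segment over that column. Each of its two pieces has at least $1/16$ of its area.

With probability tending to one, every piece of area at least $K^{-2}/16$ contains at least $n/(32K^2)$ observations. Every block labeling then has $|M|\ge n/(32K)$.

With probability tending to one, every piece $U$, containing $n_U$ observations, also satisfies $\sum_{s_i\in U}z_i\xi_i\ge-2\sqrt{n_U\log n}$. So $\sum_{s_i\in U}(1+z_i\xi_i)$ is at least $n_U/2-2\log n$ for every piece, and at least $n_U/2$ for whole blocks. The set $M$ corresponds to a union of pieces. Hence, simultaneously for all block labelings and with probability tending to one,
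$$
\langle v,y\rangle-n=\langle z,\xi\rangle-2\sum_{i\in M}(1+z_i\xi_i)\le\langle z,\xi\rangle-\frac n{32K}+CK\log n\le-\frac n{60K}.
$$

The vector $v$ lies in the column space of $X_v$. Given the partition and either naming of its clusters, $\langle v,X_v\theta\rangle$ therefore has a Gaussian posterior. Its mean is $\gamma n(1+\gamma n)^{-1}\langle v,y\rangle\le n-n/(60K)$, and its variance is at most $\sigma^2n$.

On the other hand, $\|\theta-\theta_0\|\le(240K)^{-1}$ forces $\langle v,X_v\theta\rangle\ge n-n/(120K)$. Since $n/K\gg\sqrt n$, the posterior probability of this event tends to zero. ∎

### S.6.2 Proof of Proposition 2

Constants may depend on $L$. Put $\alpha'=\min(\alpha,1)$, so that all $f\in\mathcal H(\alpha,L)$ are $\alpha'$-Hölder with a common constant.

Use the first $n_1=\lceil\sqrt n\rceil$ observations to build a pilot labeling $\tilde z$. On each cube of a grid with side $1/\lceil n^{1/(4q)}\rceil$, let $\tilde z$ be the sign of the sum of the responses. We have $z_i\mathbb E(y_i\mid s_i,w_i)\ge0.8$. By Chebyshev's inequality, a cube that misses the boundary gets the wrong sign with probability $O(n^{-1/4})$. The other cubes have total volume $O(n^{-\alpha'/(4q)})$. Thus $\{\tilde z\ne z\}$ has volume at most $1/\log n$, with probability tending to one uniformly. Work on this event.

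Let $U(s)=\{s'\in\mathcal D:\|s'-s\|\le h_n\}$, with $h_n=1/\log\log n$. Retain an observation $i>n_1$ with label $l$ if $U(s_i)\cap\{\tilde z\ne l\}$ has volume at most $1/\log n$. Let $\tilde\theta$ and $\tilde V$ be the least squares estimator and the inverse Gram matrix of the retained observations.

Every $U(s)$ contains volume at least $ch_n^{q/\alpha'}$ with true label $z(s)$. This is clear if $s$ is within $1/8$ of the top or bottom face. Otherwise, move vertically away from the boundary by between $h_n/2$ and $h_n$, and horizontally by at most $ch_n^{1/\alpha'}$. All points so reached have label $z(s)$.

Since $h_n^{q/\alpha'}\log n\to\infty$, no retained label is wrong. Every observation $i>n_1$ whose set $U(s_i)$ misses the boundary is retained, so only $o_P(n)$ observations are dropped.

The selection is independent of $(\xi_i)_{i>n_1}$. Dropping observations therefore changes $X_z^T\xi$ by $o_P(\sqrt n)$ and $X_z^TX_z$ by $o_P(n)$. Hence $\tilde\theta-\hat\theta_z=o_P(n^{-1/2})$ and $\tilde VX_z^TX_z\to I_4$ in probability, uniformly over the truth. The two Gaussian laws thus merge in total variation. ∎
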